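# Reinforcement Learning without a Q-Table: Optimal Memory–Sample Trade-offs on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning replaces the transition model by a table with one entry per state-action pair. This paper determines what it costs to give up that table too. Consider a $\gamma$-discounted Markov decision process with $S$ states and $A$ actions, observed along a single trajectory with stationary distribution $\mu$. For a learner with $M$ bits of memory, the number of samples needed to find an $\varepsilon$-optimal policy, with $\varepsilon\le1$, is on the order of

$$
\frac{1}{(1-\gamma)^3\varepsilon^2}\bigg(\frac1{\mu_{\min}}+\frac1M\sum_{s,a}\frac1{\mu(s,a)}\bigg),
$$

up to logarithmic factors and an additive mixing cost that does not depend on $\varepsilon$. The upper bound holds down to $M=\widetilde O(S)$, the space needed to write down a policy. The lower bound holds for all learners, regardless of their computational power. Given a generative model, the same algorithm attains the minimax sample size $\widetilde O\big(SA/((1-\gamma)^3\varepsilon^2)\big)$ with $\widetilde O(S)$ bits, saving a factor of $A$ in memory over previous minimax-optimal methods. Under uniform coverage, memory of the size of a Q-table is therefore necessary for optimal learning from a trajectory, although it is unnecessary with a simulator.

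## 1 Introduction

Much of the appeal of model-free reinforcement learning (RL) lies in its economy of space. Q-learning keeps $SA$ numbers, whereas a transition model has up to $S^2A$, and this saving is often taken as the definition of "model-free" (Strehl et al., 2006). It is now known that the saving has essentially no statistical price. With variance reduction, a few tables of size $SA$ suffice for the minimax sample complexity (Sidford et al., 2018; Wainwright, 2019).

These guarantees were first obtained with a *generative model*, which returns a transition from any state-action pair on request. Li et al. (2022) carried them over to the *asynchronous* setting, where the learner only watches one trajectory of a behavior policy. They asked whether that setting has a bottleneck of its own. Their bounds show that, with a full table in memory, Markovian sampling adds only a burn-in cost.

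The object being learned, however, is much smaller than the table. A policy takes $S\log_2A$ bits and a value function has $S$ entries. When there are many actions, nearly all the memory goes to actions that will eventually be discarded. This leads to the question studied here:

> *Is the Q-table necessary, and how many samples does a learner need if it cannot store one?*

It is not enough to process the table in pieces. Write $H=1/(1-\gamma)$ for the effective horizon. Value iteration consults each entry about $H$ times, at a precision that takes about $H^3/\varepsilon^2$ samples to reach. Variance reduction pays for this precision once and stores the result *for every pair*. A learner that must forget the result appears to have to pay at each iteration, which raises the cost to $H^4/\varepsilon^2$. We show that this extra factor can be avoided.

| Algorithm | Data | Memory | Sample complexity |
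|---|---|---|---|
| Q-learning (Li et al., 2024; Peng, 2026) | trajectory | $SA$ | $\frac{H^4}{\mu_{\min}\varepsilon^2}+\frac{t_{\rm mix}}{\mu_{\min}}$ |
| Variance-reduced Q-learning (Li et al., 2022) | trajectory | $SA$ | $\frac{H^3}{\mu_{\min}\varepsilon^2}+\frac{Ht_{\rm mix}}{\mu_{\min}}$ |
| **This work (Theorem 1)** | trajectory | any $M\gtrsim S$ | $\big(\frac{H^3}{\varepsilon^2}+H^2t_{\rm mix}\big)\Phi_M$ |
| **Lower bound (Theorem 3)** | trajectory | any $M$ | $\frac{H^3}{\varepsilon^2}\Phi_M$ |
| Variance-reduced methods (Sidford et al., 2018; Wainwright, 2019; Jin et al., 2024) | generative model | $SA$ | $\frac{SAH^3}{\varepsilon^2}$ |
| **This work (Theorem 2)** | generative model | $S$ | $\frac{SAH^3}{\varepsilon^2}$ |

*Table 1. Memory and sample complexity for $\varepsilon\le1$, with logarithmic factors omitted. The quantity $\Phi_M$ is defined in (1).*

### 1.1 Main contributions

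Let $\mu$ be the stationary distribution of the trajectory over state-action pairs, $\mu_{\min}$ its smallest entry, and $t_{\rm mix}$ the mixing time. For a memory budget of $M$ bits, define

$$
\Phi_M:=\frac1{\mu_{\min}}+\frac1M\sum_{s,a}\frac1{\mu(s,a)}.\tag{1}
$$

We give an algorithm that, for every budget above $\widetilde O(S)$, learns an $\varepsilon$-optimal policy and value function from

$$
\widetilde O\Big(\Big(\frac{H^3}{\varepsilon^2}+H^2t_{\rm mix}\Big)\Phi_M\Big)
$$

transitions. We also prove that no $M$-bit learner can improve the first term by more than logarithmic factors. The lower bound holds for every prescribed profile of occupancy probabilities, on instances where the mixing term does not dominate. For uniform occupancy, the two results give

$$
\text{memory}\times\text{samples}=\widetilde\Theta\Big(\frac{S^2A^2H^3}{\varepsilon^2}\Big),\qquad \widetilde O(S)\le M\le SA.\tag{2}
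$$

With a generative model, the algorithm needs $\widetilde O(S)$ bits and $\widetilde O(SAH^3/\varepsilon^2)$ samples. Both quantities are optimal up to logarithmic factors.

**Comparisons with past results.** To our knowledge, every earlier algorithm with the optimal $H^3/\varepsilon^2$ scaling stores at least one number per state-action pair, under either sampling model. At $M\approx SA$, our leading term is that of Li et al. (2022, Theorem 4). At $M\approx S$, a trajectory with uniform coverage requires $A$ times as many samples as a generative model. The asynchronous setting thus does have an intrinsic bottleneck, which appears once memory is limited.

### 1.2 Paper organization and notation

Section 2 describes the model. Section 3 presents the algorithm and its guarantees, Section 4 the lower bound, and Section 5 related work. Sections 6 and 7 contain the analyses, and Section 8 lists open questions. Supporting lemmas are proved in the appendices.

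Vector inequalities, maxima and minima are entrywise, and a scalar added to a vector is added to each entry. The symbols $\lfloor y\rfloor_\nu$ and $\lceil y\rceil_\nu$ denote rounding down and up to a multiple of $\nu$. For a failure probability $\delta$, we set

$$
\iota:=\Big\lceil c_0\log\frac{2SAH}{\varepsilon\delta}\Big\rceil,
$$

where $c_0$ is a sufficiently large universal constant. The notation $\widetilde O(\cdot)$ hides a universal power of $\iota$.

## 2 Models and background

We consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with $S$ states, $A$ actions, deterministic rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. The value function of a stationary policy $\pi$ is $V^\pi$. The optimal value function is $V^\star\in[0,H]^{\mathcal S}$, and $\pi^\star$ is a deterministic optimal policy.

**Bellman residuals.** For a pair $x=(s,a)$ and a vector $V$, let $P_xV$ and $\sigma_x(V)$ be the mean and standard deviation of $V(s')$ under $s'\sim P(\cdot\mid x)$. The residual

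$$
g_x(V):=r(x)+\gamma P_xV-V(s)
$$

is affine in $V$, and $g_x(V^\star)\le0$ for every $x$.

Call $(V,\pi)$ *certified* if $g_{s,\pi(s)}(V)\ge0$ for all $s$. Iterating the Bellman operator of $\pi$ then gives $V\le V^\pi\le V^\star$. Two certified pairs can be *merged* by keeping, at each state, the larger value and the action that goes with it. The result is certified because $P_xV$ is monotone in $V$.

**Sampling models.** In the asynchronous setting, the learner sees the tuples $(s_t,a_t,r_t,s_{t+1})$ in order, once each, with actions drawn from a stationary behavior policy. We assume that the chain $(s_t,a_t)$ is irreducible and aperiodic on $\mathcal S\times\mathcal A$. Its mixing time $t_{\rm mix}$ is taken at total variation distance $1/4$. With a generative model, the learner instead chooses each pair adaptively and receives its reward and an independent next state.

**Memory.** An *$M$-bit learner* carries at most $M$ bits from one sample to the next, and computes its answer from its final memory state. In the lower bound, the update and output maps may be arbitrary, may depend on time, and may consult a random seed free of charge. Our algorithm needs only fresh randomness.

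**Goal.** We seek an $\varepsilon$-optimal policy, meaning $V^\pi\ge V^\star-\varepsilon$, or an $\varepsilon$-accurate value function, meaning $\|V-V^\star\|_\infty\le\varepsilon$.

**Remark 1.** For $\varepsilon<1/2$, returning an $\varepsilon$-optimal policy with probability $3/4$ requires $M\ge S\log_2A-1$ under either sampling model. To see this, take uniform transitions, and give reward 1 to one action per state and 0 to the rest. There are $A^S$ such instances. No policy is $\varepsilon$-optimal for two of them, and each seed allows at most $2^M$ outputs.

## 3 Learning with limited memory

### 3.1 Algorithm

The algorithm looks for a vector below $V^\star$ whose residuals are all at most about $\varepsilon/H$. It can afford to enforce the constraints $g_x(V)\le0$ precisely only on a list of $\widetilde O(S)$ pairs.

Suppose that a subroutine enforces the listed constraints precisely and all others up to a tolerance $K\tau$. We call it on several random lists, favoring pairs that were violated earlier, and average its outputs. After $R\approx K\log(SA)$ calls, the average satisfies every constraint up to $\tau$. Checking a constraint at tolerance $K\tau$ takes $K^2$ times fewer samples than checking it at tolerance $\tau$. For a suitable polylogarithmic $K$ we have $R\le K^2$, so this step can be nested without compounding the cost.

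**Parameters.** Set

$$
\begin{gathered}
L=4\lceil\log_2(2SA)\rceil,\qquad K=L^4,\qquad R=L^5,\qquad k=32RS\iota,\\
G=\lceil H^{4/5}\rceil,\qquad \beta=G/H,\qquad N=\lceil4H\log(256H)\rceil,\qquad p=\lfloor N/G\rfloor+1,\\
\lambda=1-\frac1{4H},\qquad \kappa=\frac1{128H},\qquad m=\lceil2^{15}H\iota\rceil,\qquad \nu=\frac{\varepsilon\lambda^N}{224RpH}.
\end{gathered}
$$

Let $d$ be the smallest integer with $K^d\ge24G$, and put $\tau_j=K^{d-j}/(8H)$ for $0\le j\le d$.

**Epochs.** An epoch starts with a radius $u$ and a certified reference $(\overline V,\overline\pi)$ satisfying $\overline V\ge V^\star-u$. Its purpose is to halve the radius.

> **Algorithm 1: nested action sampling**
>
> Initialize $\overline V=0$, any policy $\overline\pi$, and $u=H$. While $u>\varepsilon$:
> 1. Set the *incumbent* $(V^{\rm inc},\pi^{\rm inc})$ to $(\overline V,\overline\pi)$.
> 2. Run $\mathrm{Solve}(d,\emptyset)$, which updates the incumbent.
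> 3. Set $(\overline V,\overline\pi)\leftarrow(V^{\rm inc},\pi^{\rm inc})$ and $u\leftarrow u/2$.
>
> Return $(\overline V,\overline\pi)$.

**Sweeps.** Within an epoch, the noise level of a pair is

$$
\omega_x:=1+\frac{\sigma_x(\overline V)}{\sqrt H+u}.
$$

A *sweep at accuracy $\tau$* draws

$$
n(\tau):=\Big\lceil\frac{16H\iota}{\tau^2\varepsilon^2}\Big\rceil\tag{3}
$$

new samples from every pair. For each of a few stored vectors $V$, it computes $\widehat g_x(V)$ by replacing $P_xV$ with a sample mean. It also computes $\widehat\omega_x$ by replacing $\sigma_x^2(\overline V)$ with the unbiased sample variance. These statistics are used as soon as the pair is finished, and are then erased.

**The recursion.** A *list* $F$ consists of entries $(x,b)$, where $b$ is a lower estimate of $g_x(\overline V)$. Let $\psi(z):=\min\{1,\max\{0,z-2\}\}$.

> **Algorithm 2: $\mathrm{Solve}(j,F)$ for $j\ge1$**
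>
> Put $\tau=\tau_j/(28R)$. For $i=1,\dots,R$:
> 1. Run a sweep at accuracy $\tau$ on $\overline V,V^{(1)},\dots,V^{(i-1)}$. For each pair $x$, compute
> $$b_x=\big\lfloor\widehat g_x(\overline V)-2\tau u\widehat\omega_x\big\rfloor_\nu,\qquad \log_2\widehat w_i(x)=\Big\lfloor\sum_{l<i}\psi\Big(\frac{4\widehat g_x(V^{(l)})}{\tau_ju\widehat\omega_x}\Big)\Big\rfloor.$$
> 2. During this sweep, draw a list $F_i$ of $k$ independent entries $(x,b_x)$ with probabilities $q_i(x)\propto\widehat w_i(x)$.
> 3. Set $V^{(i)}=\mathrm{Solve}(j-1,F\cup F_i)$, and then erase $F_i$.
>
> Return $\frac1R\sum_{i=1}^RV^{(i)}$.

Step 2 is reservoir sampling. When pair $x$ is finished, each of $k$ registers is independently overwritten by $(x,b_x)$ with probability $\widehat w_i(x)$ divided by the total weight seen so far, including that of $x$.

**The base level.** The innermost routine is a monotone value iteration with capped steps. Listed pairs are tracked at every step, and all pairs are inspected once every $G$ steps.

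> **Algorithm 3: $\mathrm{Solve}(0,F)$**
>
> Initialize $V_0=\overline V$, $\pi=\overline\pi$, and $\Sigma_0(x)=0$ for each pair in $F$. For $t=0,\dots,N$:
> 1. If $t=lG$ for an integer $l$, run a sweep on $V_t$ at accuracy $\beta/(12p)$. Each pair $x=(s,a)$ makes to its state $s$ the *coarse offer*
> $$\big\lfloor V_t(s)+\widehat g_x(V_t)-(1+l/p)\beta u\widehat\omega_x\big\rfloor_\nu,$$
> which stands until the next such sweep. Store only the best coarse offer at each state, with its action.
> 2. Each entry $(x,b)\in F$, with $x=(s,a)$, makes to $s$ the *fine offer*
> $$\big\lfloor\overline V(s)+b-\kappa u+\gamma\Sigma_t(x)\big\rfloor_\nu.$$
> 3. Let $Y_t(s)$ be the maximum of $V_t(s)$ and the standing offers to $s$. If $t=N$, leave the loop.
> 4. Set $V_{t+1}=\min\{Y_t,V_t+h_t\}$, where $h_t=\lceil u\lambda^t/(2H)\rceil_\nu$. Wherever the value increases, set $\pi(s)$ to the action of the best offer.
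> 5. For each distinct pair $x$ in $F$, draw $m$ new next states $s'_1,\dots,s'_m$ and set
> $$\Sigma_{t+1}(x)=\Sigma_t(x)+\frac1m\sum_{i=1}^m(V_{t+1}-V_t)(s'_i).$$
>
> Merge $(V_N,\pi)$ into the incumbent and return $V_N$.

The algorithm aborts if a value vector leaves $[0,H]^{\mathcal S}$. This does not happen on the success event of the analysis.

**Implementation on a trajectory.** Each sweep, and each execution of Step 5, is a *request* for a fixed number of samples from every pair in some set. We serve a request with $B$ slots, where $B$ is as large as the memory budget allows. A slot holds one pair and accumulates statistics whenever the trajectory makes a transition from that pair. When it has enough samples, it takes the next unserved pair in a fixed order. Other transitions are ignored, and a request begins only after the previous one has ended.

### 3.2 Theoretical guarantees on a single trajectory

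Our main result is proved in Section 6.

**Theorem 1 (Upper bound).** *There is a universal constant $c_1$ such that the following holds. Let $0<\varepsilon\le1$, $0<\delta<1$ and $M\ge S\iota^{c_1}$. Algorithm 1 can be run with $M$ bits of memory so that, from any initial state and with probability at least $1-\delta$, it stops after*

$$
\widetilde O\bigg(\Big(\frac{H^3}{\varepsilon^2}+H^2t_{\rm mix}\Big)\Big(\frac1{\mu_{\min}}+\frac1M\sum_{s,a}\frac1{\mu(s,a)}\Big)\bigg)\tag{4}
$$

*transitions and returns $(V,\pi)$ satisfying $V^\star-\varepsilon\le V\le V^\pi\le V^\star$.*

**Dependency on the effective horizon.** The statistical term is cubic in $H$ for every memory budget. The benefit of variance reduction survives even though its recentering table cannot be stored.

**Dependency on the occupancy probabilities.** With a full table, the learner waits for all pairs simultaneously and only the rarest one matters. With less memory, the waiting times add up and are shared among the slots. The memory needed to attain the unrestricted rate is about $\sum_{s,a}\mu_{\min}/\mu(s,a)$, or $S$ if that is larger. This sum can be read as the effective number of rare pairs.

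**Dependency on the mixing time.** The mixing term is dominated once $t_{\rm mix}\lesssim H/\varepsilon^2$. The algorithm needs no knowledge of $t_{\rm mix}$, $\mu$, or the behavior policy.

### 3.3 A special case: the generative model

When the learner chooses the pairs, one slot suffices and no transition is wasted.

**Theorem 2 (Generative model).** *Let $0<\varepsilon\le1$ and $0<\delta<1$. With a generative model, Algorithm 1 uses $\widetilde O(S)$ bits of memory and $\widetilde O(SAH^3/\varepsilon^2)$ samples. With probability at least $1-\delta$, it returns $(V,\pi)$ satisfying $V^\star-\varepsilon\le V\le V^\pi\le V^\star$.*

The sample size matches the minimax lower bound for unlimited memory (Azar et al., 2013; Feng et al., 2019). The memory matches Remark 1.

## 4 A matching lower bound

The next result shows that both summands of $\Phi_M$ are needed. It is proved in Section 7.

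**Theorem 3 (Lower bound).** *There are universal constants $c_2,c_3>0$ such that the following holds. Let $\gamma\ge1/2$, $A\ge2$, $\mathcal S=\mathcal I\times\{0,1\}$ and $0<\varepsilon\le c_2H/\log(SA)$. Let $\varpi$ be any positive probability distribution on $\mathcal I\times\mathcal A$. There exist a behavior policy, an initial distribution, and a finite family of MDPs with common rewards, with these properties.*

*(i) Every member has $t_{\rm mix}\le7H$ and $\varpi(i,a)/4\le\mu((i,f),a)\le\varpi(i,a)$ for all $i,f,a$.*

*(ii) Suppose that an $M$-bit learner, with $M\ge1$, sees $T$ transitions and returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every member. Then*

$$
T\ge\frac{c_3H^3}{\varepsilon^2}\bigg(\frac1{\mu_{\min}}+\frac1{M\log(SA)}\sum_{s,a}\frac1{\mu(s,a)}\bigg).\tag{5}
$$

*The same bound holds for returning an $\varepsilon$-accurate value function. If $\varpi$ is uniform, the factor $\log(SA)$ in (5) can be removed.*

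On these instances $H^2t_{\rm mix}\le7H^3$. Hence (4) and (5) agree up to logarithmic factors wherever both theorems apply, which establishes (2) in that range.

**Remark 2 (Estimating $Q^\star$).** The same trade-off governs entrywise estimation of $Q^\star$, the goal in Li et al. (2022), if each entry may be written once to a write-only output. For the upper bound, one more sweep of $\widetilde O(H^2/\varepsilon^2)$ samples per pair estimates $r(x)+\gamma P_xV$, and hence $Q^\star(x)$, to within $2\varepsilon$. For the lower bound, running maxima over the output recover a value estimate using $\widetilde O(S)$ further bits.

## 5 Related works

**Q-learning on a single trajectory.** Li et al. (2022) showed that the mixing time enters only additively, and obtained the $H^3$ rate through variance reduction. For plain Q-learning, Li et al. (2024) established the sharp $H^4$ rate, and Peng (2026) reduced the burn-in cost to a hitting time. These algorithms keep the full table. Their burn-in costs are smaller than ours.

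**Minimax-optimal model-free algorithms.** Value iteration with fresh samples (Kearns and Singh, 1999) can be run without a table, but its guarantees have a suboptimal dependence on $H$. Sidford et al. (2018) and Wainwright (2019) reached the minimax rate for $\varepsilon\le1$, and Jin et al. (2024) for $\varepsilon\le\sqrt H$. Recent work covers the full accuracy range (arXiv:2612.20059) and average-reward problems (Zurek and Chen, 2026). That literature is concerned with avoiding a stored model, rather than with going below $SA$.

We use three of its ideas: the total-variance bound of Azar et al. (2013), the monotone certified iterates of Sidford et al. (2018), and the capped steps with recursive tracking of Jin et al. (2024).

**Constraint sampling.** Sampling constraints and increasing the weights of violated ones is due to Clarkson (1995). Assadi et al. (2019) and Assadi (2024) implemented this scheme in data streams, recomputing the weights from stored solutions. Averaging iterates whose violations are bounded is the principle behind Plotkin et al. (1995).

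The new step here is to nest this scheme across noise levels, so that a cheaper level bounds the violations seen by a more expensive one. The base level, which combines delayed coarse information with current fine information, is also new to our knowledge.

**Learning with bounded memory.** Assadi and Wang (2020) showed that a good bandit arm can be found with optimal sample size and very little memory when the learner decides how often to pull each arm. For passive data, Shamir (2014) proved memory–sample lower bounds for locating one biased coordinate among many. Braverman et al. (2016) and Dagan and Shamir (2018) developed this method further. Theorem 3 adapts their argument to a Markovian trajectory with unequal occupancies.

## 6 Analysis of nested action sampling

This section proves Theorems 1 and 2. We first record some consequences of the parameter choices:

$$
\beta\le2,\qquad\tau_0\ge3\beta,\qquad\frac1{8H}\le\tau_j\le6\ \ (j\ge1),\qquad\lambda^N\le\frac\kappa2,\qquad\lambda^G\ge1-\frac\beta4\ge\frac12.\tag{6}
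$$

Every epoch has $u>\varepsilon$. Hence $\nu\le\kappa u\lambda^N$, and every accuracy $\tau$ used in a sweep satisfies $\tau\le1/4$ and $\nu\le\tau u$.

An output of level $j$ has entries in $\nu R^{-j}\mathbb Z$. All outputs therefore belong to

$$
\mathcal V:=\big(\nu R^{-d}\mathbb Z\cap[0,H]\big)^{\mathcal S}.
$$

The ratio $HR^d/\nu$ is at most a fixed power of $2SAH/\varepsilon$, so $|\mathcal V|\le e^{S\iota}$. At level $j\ge1$ we write

$$
\phi_x(V):=\psi\Big(\frac{4g_x(V)}{\tau_ju\omega_x}\Big).
$$

This score is $0$ when $g_x(V)\le\frac12\tau_ju\omega_x$, and $1$ when $g_x(V)\ge\frac34\tau_ju\omega_x$.

### 6.1 High-probability events

Randomness enters through three lemmas, proved in Appendix B. Each holds conditionally on the history at the start of the operation concerned.

**Lemma 1.** *Suppose that $V^\star-u\le\overline V\le V\le V^\star$, $\overline V\ge0$ and $\tau\le1$. For each pair $x$, with probability at least $1-4e^{-\iota}$, a sweep at accuracy $\tau$ gives*

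$$
|\widehat g_x(V)-g_x(V)|\le\tau u\omega_x,\qquad|\widehat\omega_x-\omega_x|\le\tau.\tag{7}
$$

**Lemma 2.** *In Algorithm 3, let $e_t(x):=\Sigma_t(x)-P_x(V_t-\overline V)$. For each listed pair $x$ and $0\le t\le t'\le N$, with probability at least $1-2e^{-\iota}$,*

$$
|e_{t'}(x)-e_t(x)|\le\kappa u\lambda^t.\tag{8}
$$

**Lemma 3.** *In round $i$ of Algorithm 2, with probability at least $1-e^{-\iota}$, every $V\in\mathcal V$ whose score vanishes at all pairs of $F_i$ satisfies*

$$
q_i\{x:\phi_x(V)>0\}\le\frac1{16R}.\tag{9}
$$

Let $\mathcal E$ be the event that these conclusions hold throughout the run, whenever the corresponding hypotheses are met. The number of conclusions is at most $\iota$ times a fixed power of $2SAH/\varepsilon$. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta/2$.

The core of the analysis is the following guarantee for a single call. We say that $F$ is *valid* if $b\le g_x(\overline V)$ for all $(x,b)\in F$.

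**Theorem 4.** *Work on $\mathcal E$, in an epoch whose reference is certified and satisfies $\overline V\ge V^\star-u$. Suppose that $\mathrm{Solve}(j,F)$ is called with a valid list and a certified incumbent. Then the incumbent remains certified, and the output $V$ satisfies*

*(a) $\overline V\le V\le V^{\rm inc}\le V^\star$;*

*(b) $g_x(V)\le g_x(\overline V)-b+\frac{u}{32H}$ for all $(x,b)\in F$;*

*(c) $g_x(V)\le\tau_ju\omega_x$ for all pairs $x$.*

### 6.2 Proof of Theorem 4

We argue by induction on $j$.

#### 6.2.1 The base level

**Bounds on the offers.** Let $y_t$ be the fine offer of an entry $(x,b)$ at time $t$. By (8) and $e_0=0$,

$$
0\le r(x)+\gamma P_xV_t-y_t\le g_x(\overline V)-b+3\kappa u.\tag{10}
$$

The left inequality uses the validity of the list.

Write the coarse offer of $x$ made at time $lG$ as

$$
r(x)+\gamma P_xV_{lG}-\eta_l(x),\tag{11}
$$

which defines $\eta_l(x)$. If $V_{lG}\le V^\star$, then (7) with $\tau=\beta/(12p)$ gives

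$$
\big|\eta_l(x)-(1+l/p)\beta u\omega_x\big|\le\tau u\omega_x+2\beta u\tau+\nu\le6\tau u\omega_x=\frac{\beta u\omega_x}{2p}.
$$

Consequently, for as long as the iterates remain below $V^\star$,

$$
\frac{\beta u}2\le\eta_0(x)\le\eta_1(x)\le\cdots\le2\beta u\omega_x.\tag{12}
$$

**The iterates are certified.** Suppose that this holds up to time $t$. The sequence $V_t$ is nondecreasing, so (10)–(12) show that every standing offer from $x$ is at most $r(x)+\gamma P_xV_t$.

If the value at $s$ increases and $x$ made the best offer, then $V_{t+1}(s)\le r(x)+\gamma P_xV_{t+1}$. At every other state the previous action remains valid, by monotonicity. Thus all iterates are certified, (12) holds for all sweeps, and (a) follows from the merge.

**The iterates settle.** Put $Z:=Y_N$ and $W:=u+V^\star-Z$. Every offer to $s$ is at most $V^\star(s)$. Therefore $V_N\le Z\le V^\star$ and $u\le W\le2u$. We claim that

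$$
Z-V_t\le\lambda^tW,\qquad0\le t\le N.\tag{13}
$$

This holds at $t=0$, since $Z-\overline V\le u$. Assume that it holds up to some $t<N$, and fix a state $s$ with $Z(s)>V_{t+1}(s)$. If the step at $s$ was capped, then

$$
Z(s)-V_{t+1}(s)\le\lambda^t\Big(W(s)-\frac u{2H}\Big)\le\lambda^{t+1}W(s).
$$

Otherwise $V_{t+1}(s)=Y_t(s)$. At some time $t'\in(t,N]$ there is an offer $y_{t'}\ge Z(s)$ to $s$. Indeed, if $Z(s)>V_N(s)$ we take $t'=N$, and if not we take the last step at which the value at $s$ increases.

Let $x$ be the pair making that offer. Let $y_t$ be the standing offer at time $t$ from the same source, that is, from the same list entry or from the coarse offers of $x$. Since $y_t\le V_{t+1}(s)$,

$$
Z(s)-V_{t+1}(s)\le y_{t'}-y_t.\tag{14}
$$

There are two cases.

- *The offer is fine.* By (10), $Z(s)\le r(x)+\gamma P_xZ$. Subtracting this from $V^\star(s)\ge r(x)+\gamma P_xV^\star$ gives $\gamma P_xW\le W(s)-u/H$. Using (8), the induction hypothesis and $\nu\le\kappa u\lambda^t$, we obtain
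$$
y_{t'}-y_t\le\gamma P_x(Z-V_t)+\kappa u\lambda^t+\nu\le\lambda^t\Big(W(s)-\frac uH+2\kappa u\Big)\le\lambda^{t+1}W(s).
$$

- *The offer is coarse.* By (11) and (12), $Z(s)\le r(x)+\gamma P_xZ-\beta u/2$. The same subtraction and (6) give
$$
\gamma P_xW\le W(s)-\beta u/2\le(1-\beta/4)W(s)\le\lambda^GW(s).
$$
Let $t_0\le t$ be the time of the latest sweep, so that $t_0+G\ge t+1$. Since $\eta_l(x)$ is nondecreasing in $l$,
$$
y_{t'}-y_t\le\gamma P_x(Z-V_{t_0})\le\lambda^{t_0+G}W(s)\le\lambda^{t+1}W(s).
$$

Together with (14), these bounds prove (13).

**The final residuals.** By (13), every offer to $s$ at time $N$ is at most $V_N(s)+2u\lambda^N$. For a listed entry, (10) and (6) yield

$$
g_x(V_N)\le g_x(\overline V)-b+3\kappa u+2u\lambda^N\le g_x(\overline V)-b+\frac u{32H},
$$

which is (b).

For (c), let $t_0>N-G$ be the time of the last sweep. Then $V_N-V_{t_0}\le2u\lambda^{t_0}\le4u\lambda^N$. By (11) and (12), every pair satisfies

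$$
g_x(V_N)\le2\beta u\omega_x+6u\lambda^N\le3\beta u\omega_x\le\tau_0u\omega_x.
$$

#### 6.2.2 Recursive analysis

Let $j\ge1$, assume the theorem at level $j-1$, and put $\tau=\tau_j/(28R)$. Inequality (7) gives $\omega_x/2\le\widehat\omega_x\le2\omega_x$, and hence

$$
0\le g_x(\overline V)-b_x\le6\tau u\omega_x\le\tfrac14\tau_ju\omega_x.\tag{15}
$$

Every list $F\cup F_i$ is therefore valid, and the induction hypothesis applies to each $V^{(i)}$. The incumbent only increases and $g_x$ is affine, so (a) and (b) pass to the average. It remains to prove (c).

**The estimated weights are accurate.** Define

$$
w_i(x):=2^{\sum_{l<i}\phi_x(V^{(l)})},\qquad1\le i\le R+1.
$$

Replacing $g_x$ by $\widehat g_x$ changes the argument of $\psi$ by at most $4\tau/\tau_j$. Replacing $\omega_x$ by $\widehat\omega_x\ge1$ multiplies that argument by a factor in $[1-\tau,1+\tau]$. The second change affects $\psi$ only when the argument lies in $[0,4]$, and then by at most $4\tau$.

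Each score is thus estimated to within $4\tau/\tau_j+4\tau\le1/R$. Allowing for the floor in the exponent, we get $w_i/4\le\widehat w_i\le2w_i$, so

$$
q_i(x)\ge\frac{w_i(x)}{8\sum_{x'}w_i(x')}.\tag{16}
$$

**No constraint is violated often.** For a pair in $F_i$, property (b) and (15) give

$$
g_x(V^{(i)})\le\tfrac14\tau_ju\omega_x+\frac u{32H}\le\tfrac12\tau_ju\omega_x.
$$

Its score therefore vanishes, and (9) applies to $V^{(i)}$. Combining (9) with (16) yields

$$
\sum_xw_{i+1}(x)\le\sum_xw_i(x)+\sum_{x:\,\phi_x(V^{(i)})>0}w_i(x)\le\Big(1+\frac1{2R}\Big)\sum_xw_i(x).
$$

After $R$ rounds the total weight is at most $2SA$. It follows that, for every pair,

$$
\sum_{i=1}^R\phi_x(V^{(i)})\le\log_2(2SA)\le\frac L4=\frac R{4K}.\tag{17}
$$

**Averaging.** If $\phi_x(V^{(i)})<1$, then $g_x(V^{(i)})\le\frac34\tau_ju\omega_x$. In all cases, property (c) at level $j-1$ gives $g_x(V^{(i)})\le K\tau_ju\omega_x$. By (17),

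$$
g_x\Big(\frac1R\sum_{i=1}^RV^{(i)}\Big)\le\Big(\frac34+\frac KR\sum_{i=1}^R\phi_x(V^{(i)})\Big)\tau_ju\omega_x\le\tau_ju\omega_x.
$$

This proves (c) and completes the proof of Theorem 4. ∎

### 6.3 Proof of Theorems 1 and 2

**Accuracy.** Let $P^\star$ be the transition matrix of $\pi^\star$, and let $\omega^\star(s):=\omega_{s,\pi^\star(s)}$. The following lemma is proved in Appendix B.4.

**Lemma 4.** *If $\|\overline V-V^\star\|_\infty\le u$, then $(I-\gamma P^\star)^{-1}\omega^\star\le4H$.*

Let $V$ be the output of $\mathrm{Solve}(d,\emptyset)$. The vector $(I-\gamma P^\star)(V^\star-V)$ has entries $g_{s,\pi^\star(s)}(V)$. On $\mathcal E$, Theorem 4 and Lemma 4 therefore give

$$
V^\star-V^{\rm inc}\le V^\star-V\le\tau_du\,(I-\gamma P^\star)^{-1}\omega^\star\le\frac u2.
$$

The initial reference is certified and within $H$ of $V^\star$. By induction over the $\lceil\log_2(H/\varepsilon)\rceil$ epochs, the output is certified and within $\varepsilon$ of $V^\star$.

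**Number and size of requests.** The *size* of a request is the number of samples it takes from each of its pairs. Consider one epoch.

Level $j\ge1$ is called $R^{d-j}$ times. Each call makes $R$ sweeps of size

$$
n\Big(\frac{\tau_j}{28R}\Big)=\widetilde O\Big(\frac{H^3}{K^{2(d-j)}\varepsilon^2}\Big).
$$

Since $R\le K^2$ and $d=\widetilde O(1)$, these sizes sum to $\widetilde O(H^3/\varepsilon^2)$.

The base level is called $R^d=(K^d)^{5/4}\le(24GK)^{5/4}=\widetilde O(H)$ times. Each call makes $p=\widetilde O(H^{1/5})$ sweeps of size $n(\beta/(12p))=\widetilde O(H^{9/5}/\varepsilon^2)$. It also makes $N=\widetilde O(H)$ requests of size $m=\widetilde O(H)$.

Summing over levels and epochs, we find

$$
\text{number of requests}=\widetilde O(H^2),\qquad\text{sum of their sizes}=\widetilde O(H^3/\varepsilon^2).\tag{18}
$$

**Memory.** Each active level $j\ge1$ stores at most $R$ vectors from $\mathcal V$, $k$ list entries, and one running total of weights. The base level stores a constant number of numbers per state and per list entry. The same is true, per state, of the reference and the incumbent. A slot stores a pair, a counter, at most $R$ sums, and one sum of squares.

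Each of these numbers is an integer multiple of a known unit, with $\widetilde O(1)$ bits. The total is $\widetilde O(S+B)$ bits. Taking $B=1$ and multiplying the sum of sizes in (18) by $SA$ proves Theorem 2.

**Length of the trajectory.** For $M\ge S\iota^{c_1}$, we can take $B\ge M/\iota^{O(1)}$. By Lemma 7 in Appendix A, in a request of size $n$ the pair $x$ occupies its slot for at most

$$
D_x:=\frac{8\iota(n+t_{\rm mix})}{\mu(x)}
$$

steps, except with probability $e^{-\iota}$. These bounds hold for all pairs and requests with probability at least $1-\delta/2$.

All $B$ slots are busy until the last pair of a request has been assigned. The request therefore takes at most

$$
\frac1B\sum_xD_x+\max_xD_x=\widetilde O\big((n+t_{\rm mix})\Phi_M\big)
$$

steps. Summing this bound with (18) gives (4). ∎

## 7 Analysis of the lower bound (proof of Theorem 3)

### 7.1 The hard instances

A state $(i,f)$ consists of an index and a flag, and its reward is $f$. Write $\varpi(i)=\sum_a\varpi(i,a)$. The behavior policy plays $a$ with probability $\varpi(i,a)/\varpi(i)$. The initial index has law $\varpi(\cdot)$, and the initial flag is $0$.

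Under action $a$, the state $(i,f)$ is left unchanged with probability $\gamma$. Otherwise it is *refreshed*: a new index is drawn from $\varpi(\cdot)$ and, independently, a coin sets the flag to $1$ with probability $(1+\theta(i,a))/2$.

Put $\rho=20\varepsilon/H$ and $\Lambda=\lfloor1/(8\rho)\rfloor$. For sufficiently small $c_2$,

$$
\rho\le1/36,\qquad\Lambda\ge\log(2SA).\tag{19}
$$

For each index $i$, choose a *default* action that maximizes $\varpi(i,\cdot)$. In the null instance, $\theta=\rho$ at default pairs and $\theta=0$ elsewhere. For each non-default pair $z\in\mathcal I\times\mathcal A$, instance $z$ differs from the null only in having $\theta(z)=2\rho$. Denote the corresponding laws by $\mathbb P_0$ and $\mathbb P_z$. The next lemma is proved in Appendix B.5.

**Lemma 5.** *These instances satisfy Theorem 3(i). Moreover, for each $z$, no policy is $\varepsilon$-optimal for both instance $z$ and the null instance, and no value function is $\varepsilon$-accurate for both.*

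For a successful learner, the laws of the output under $\mathbb P_0$ and $\mathbb P_z$ are therefore at total variation distance at least $1/2$. By Pinsker's inequality and data processing, any random object $\Xi$ that determines the output satisfies

$$
\mathrm{KL}\big(\mathbb P_0^\Xi\,\|\,\mathbb P_z^\Xi\big)\ge\tfrac12.\tag{20}
$$

Let $\mathcal G$ consist of the learner's seed and all indices, actions and refresh times. Its law is the same in every instance. Given $\mathcal G$, the coins are independent, and the coins tossed from non-default pairs are fair under $\mathbb P_0$. The pairs $(i,a)$ from which successive refreshes occur are i.i.d. with law $\varpi$, independently of the refresh times.

### 7.2 A bound for arbitrary memory

Take $\Xi$ to be $\mathcal G$ together with all coins in the first $T$ transitions. On average, $T\varpi(z)/H$ of these coins are tossed from $z$. Each contributes $-\frac12\log(1-4\rho^2)\le4\rho^2$ to the divergence. Thus (20) gives

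$$
T\ge\frac H{8\rho^2\varpi(z)}\qquad\text{for every non-default }z.\tag{21}
$$

### 7.3 A bound for limited memory

List the non-default pairs as $z_1,z_2,\dots$ in nondecreasing order of $\varpi$. Fix an index $n$, and put $v=\varpi(z_n)$.

**Dividing the trajectory into blocks.** End a block as soon as it contains $\Lambda$ refreshes from one of $z_1,\dots,z_n$. The blocks are determined by $\mathcal G$.

Call a block *long* if it contains at least $b:=\Lambda/(8v)$ refreshes. Independently of the earlier blocks' refresh pairs and of the refresh times, a block fails to be long with probability at most

$$
n\binom{\lfloor b\rfloor}{\Lambda}v^\Lambda\le n(e/8)^\Lambda\le\tfrac12,
$$

where the last step uses (19).

Let $J$ be the number of blocks that meet the first $T$ transitions. The event $\{J\ge j\}$ depends only on the refresh times and on the refresh pairs of the blocks before the $j$-th. Hence the expected number of long blocks among the first $J$ is at least $\mathbb EJ/2$. All but the last are complete by time $T$, and there are $T/H$ refreshes on average. Therefore

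$$
\mathbb EJ\le2+\frac{2T}{Hb}=2+\frac{16Tv}{H\Lambda}.\tag{22}
$$

**Information carried out of a block.** Cut the last block at time $T$. Let $\Pi_j$ consist of the learner's memory and the current flag at the end of block $j$, with $\Pi_0$ their initial value. Given $\mathcal G$ and $\Pi_{j-1}$, the variable $\Pi_j$ is a function of the coins in block $j$ and takes at most $2^{M+1}$ values. The following lemma is proved in Appendix B.6.

**Lemma 6.** *Fix $\mathcal G$ and $\Pi_{j-1}$. Let $\mathsf Q_0$ and $\mathsf Q_z$ be the conditional laws of $\Pi_j$ in the null instance and in instance $z$. Then*

$$
\sum_{l=1}^n\mathrm{KL}(\mathsf Q_0\|\mathsf Q_{z_l})\le36\Lambda\rho^2M.
$$

Apply (20) to $\Xi=(\mathcal G,\Pi_1,\dots,\Pi_J)$ and sum over $z_1,\dots,z_n$. The chain rule for relative entropy, Lemma 6 and (22) yield

$$
\frac n2\le36\Lambda\rho^2M\,\mathbb EJ\le9\rho M+\frac{576\rho^2MTv}H.
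$$

If $n\ge M$, then $9\rho M\le n/4$, and so

$$
T\ge\frac H{2304\rho^2M}\cdot\frac n{\varpi(z_n)}.\tag{23}
$$

If $n<M$, then (23) already follows from (21).

### 7.4 Combining the bounds

Divide (23) by $n$ and sum over $n$ to obtain

$$
T\log(eSA)\ge\frac H{2304\rho^2M}\sum_n\frac1{\varpi(z_n)}.\tag{24}
$$

By the choice of default actions, the non-default pairs account for at least half of $\sum_{i,a}1/\varpi(i,a)$, and they include a minimizer of $\varpi$. Inequalities (21) and (24), together with part (i) and $\rho=20\varepsilon/H$, now give (5). For uniform $\varpi$, we instead use (23) with $n=S(A-1)/2$, which avoids the logarithm. ∎

## 8 Discussion

We have determined, up to logarithmic factors, the leading-order sample complexity of learning from a trajectory at every memory budget that can hold a policy. Limited memory does not worsen the dependence on the horizon or on the accuracy. Its cost comes from the fact that a passive learner can attend to only a few pairs at a time, and this cost vanishes when the learner chooses its samples.

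Several questions remain open. Our upper bounds require $\varepsilon\le1$, and we do not know whether $\widetilde O(S)$ bits suffice for the minimax rate up to $\varepsilon\approx H$. The mixing term in (4) is not optimal at $M\approx SA$, and we have made no attempt to reduce the powers of the logarithms, which are large. Online exploration lies between our two sampling models, since the learner chooses actions but not states. It would be interesting to know whether minimax regret is attainable there without a Q-table.

## Appendix A Preliminaries on Markov chains

Fix a stopping time and a pair $x$. By the strong Markov property, the next states observed at subsequent visits to $x$ are i.i.d. with law $P(\cdot\mid x)$, conditionally on the past (see also Li et al., 2022, Appendix B.1). The samples collected by a slot therefore have the same conditional law as samples from a generative model. It remains to bound the time needed to collect them.

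**Lemma 7.** *From any starting pair, the trajectory makes $n\ge1$ transitions from $x$ within $8\iota(n+t_{\rm mix})/\mu(x)$ steps, with probability at least $1-e^{-\iota}$.*

*Proof.* Let $\mathsf P$ be the state-action transition matrix and $T_x$ the hitting time of $x$. We use the identity

$$
\mu(x)\,\mathbb E_yT_x=\sum_{t\ge0}\big(\mathsf P^t(x,x)-\mathsf P^t(y,x)\big)
$$

(Aldous and Fill, 2002, Lemma 2.12).

The maximal total variation distance between two rows of $\mathsf P^t$ is submultiplicative in $t$, and it is at most $1/2$ at $t=t_{\rm mix}$. The sum above is thus at most $2t_{\rm mix}$. Since the mean return time to $x$ is $1/\mu(x)$, the expected collection time is at most $(2t_{\rm mix}+n)/\mu(x)$.

By Markov's inequality, a window of $\lfloor8(n+t_{\rm mix})/\mu(x)\rfloor$ steps is insufficient with probability at most $1/e$, from any starting pair. Applying this to $\iota$ consecutive windows proves the lemma. ∎

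## Appendix B Proofs of technical lemmas

### B.1 Proof of Lemma 1

Write $n=n(\tau)$. We have $\sigma_x(V)\le\sigma_x(\overline V)+u\le(\sqrt H+u)\omega_x$. Bernstein's inequality gives, with probability at least $1-2e^{-\iota}$,

$$
|\widehat g_x(V)-g_x(V)|\le\sigma_x(V)\sqrt{\frac{2\iota}n}+\frac{H\iota}n\le\frac{(\sqrt H+u)\omega_x\tau\varepsilon}{\sqrt{8H}}+\frac{\tau^2\varepsilon^2}{16}\le\tau u\omega_x.
$$

The last step uses $\varepsilon\le\min\{1,u\}$, which implies $(\sqrt H+u)\varepsilon/\sqrt H\le2u$.

For $n\ge2$ i.i.d. variables in $[0,H]$, the sample standard deviation is within $H\sqrt{2\iota/(n-1)}$ of the true one with probability at least $1-2e^{-\iota}$ (Maurer and Pontil, 2009, Theorem 10). On this event, $|\widehat\omega_x-\omega_x|\le\sqrt{4H\iota/n}\le\tau$. ∎

### B.2 Proof of Lemma 2

By construction, $0\le V_{l+1}-V_l\le h_l\le u\lambda^l/H$, and this vector is fixed before the samples of step $l$ are drawn. Thus $e_{t'}(x)-e_t(x)$ is a sum of martingale differences. Step $l$ contributes $m$ terms, each with conditional range at most $u\lambda^l/(Hm)$.

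The squared ranges sum to at most

$$
\frac{u^2}{H^2m}\sum_{l\ge t}\lambda^{2l}\le\frac{4u^2\lambda^{2t}}{Hm}.
$$

By the Azuma–Hoeffding inequality, (8) fails with probability at most $2\exp(-\kappa^2Hm/2)\le2e^{-\iota}$. ∎

### B.3 Proof of Lemma 3

Condition on the past and on all transitions used in the sweep. These transitions do not depend on the randomness of the current reservoir registers, so the $k$ sampled pairs are i.i.d. with law $q_i$.

If a fixed $V\in\mathcal V$ violates (9), its score vanishes at all sampled pairs with probability at most $e^{-k/(16R)}=e^{-2S\iota}$. A union bound over the at most $e^{S\iota}$ elements of $\mathcal V$ completes the proof. ∎

### B.4 Proof of Lemma 4

Let $\sigma(s)=\sigma_{s,\pi^\star(s)}(V^\star)$, and take squares entrywise. The Bellman equation gives $P^\star V^\star\ge\max\{V^\star-1,0\}$, so $(P^\star V^\star)^2\ge(V^\star)^2-2H$. Since $(1-\gamma)(V^\star)^2\le H$,

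$$
\sigma^2=P^\star\big[(V^\star)^2\big]-(P^\star V^\star)^2\le3H-(I-\gamma P^\star)\big[(V^\star)^2\big].
$$

The matrix $(I-\gamma P^\star)^{-1}$ is nonnegative with row sums $H$. Hence $(I-\gamma P^\star)^{-1}\sigma^2\le3H^2$, and Cauchy–Schwarz gives $(I-\gamma P^\star)^{-1}\sigma\le\sqrt{3H^3}$.

Finally, $\sigma_x(\overline V)\le\sigma_x(V^\star)+u$ implies $\omega^\star\le2+\sigma/\sqrt H$. Therefore $(I-\gamma P^\star)^{-1}\omega^\star\le(2+\sqrt3)H\le4H$. ∎

### B.5 Proof of Lemma 5

**The behavior chain.** Let $\overline\theta=\sum_{i,a}\varpi(i,a)\theta(i,a)\in[0,2\rho]$. Condition on the refresh times. After two refreshes, the pair $(i,a)$ has law $\varpi$, and the flag is independent of it and equals $1$ with probability $(1+\overline\theta)/2$. This law does not depend on the starting point, so it is the stationary distribution. The bounds on $\mu$ follow.

By Chebyshev's inequality, $\lceil6H\rceil$ steps contain fewer than two refreshes with probability at most $6/25$. Thus $t_{\rm mix}\le7H$.

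**Optimal values.** Put

$$
h=\frac1{1-\gamma^2},\qquad\Delta=\frac{\gamma(1-\gamma)h^2}2=\frac{\gamma H}{2(1+\gamma)^2}\ge\frac H9,\qquad\theta^\star(i)=\max_a\theta(i,a).
$$

Substitution into the Bellman equation verifies that

$$
V^\star(i,f)=hf+\Delta\theta^\star(i)+\gamma\Big(\frac h2+\Delta\sum_{i'}\varpi(i')\theta^\star(i')\Big).
$$

Let $z=(i,a)$ and $s=(i,0)$. Passing from the null instance to instance $z$ raises $V^\star(s)$ by at least $\Delta\rho>2\varepsilon$. This proves the claim about value functions.

**Policies.** In any instance, the residual of an action $a'$ at $s$ is

$$
g_{s,a'}(V^\star)=-\frac\Delta h\big(\theta^\star(i)-\theta(i,a')\big).
$$

Starting from $s$, the expected discounted number of visits to $s$ is at least $\sum_{t\ge0}\gamma^{2t}=h$ under every policy. All residuals of $V^\star$ are nonpositive, so

$$
V^\star(s)-V^\pi(s)\ge\Delta\sum_{a'}\pi(a'\mid s)\big(\theta^\star(i)-\theta(i,a')\big).
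$$

If $\pi(a\mid s)\ge1/2$, the right side is at least $\Delta\rho/2>\varepsilon$ in the null instance. If $\pi(a\mid s)\le1/2$, the same is true in instance $z$. ∎

### B.6 Proof of Lemma 6

Fix $z\in\{z_1,\dots,z_n\}$, and let $C_z$ be the coins tossed from $z$ in the block. There are at most $\Lambda$ of them. The likelihood ratio of the block's coins, for instance $z$ against the null, is

$$
\ell=\prod_{c\in C_z}\big(1+2\rho(2c-1)\big).
$$

Since $2\rho\Lambda\le1/4$, we have $3/4\le\ell\le e^{1/4}$. Changing one coin changes $\ell$ by at most $6\rho$. The bounded differences inequality therefore gives

$$
\log\mathbb E_0e^{\alpha(\ell-1)}\le\tfrac92\Lambda\rho^2\alpha^2\qquad\text{for all }\alpha\in\mathbb R.
$$

Let $\mathsf U$ be the uniform law of $C_z$, and let $\mathsf Q$ be any other law. The variational formula for relative entropy gives

$$
\alpha(\mathbb E_{\mathsf Q}\ell-1)\le\mathrm{KL}(\mathsf Q\|\mathsf U)+\tfrac92\Lambda\rho^2\alpha^2.
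$$

Optimizing over $\alpha$ yields $(\mathbb E_{\mathsf Q}\ell-1)^2\le18\Lambda\rho^2\,\mathrm{KL}(\mathsf Q\|\mathsf U)$.

The likelihood ratio of $\Pi_j$ is $\overline\ell=\mathbb E_0[\ell\mid\Pi_j]\ge3/4$, and it has mean $1$. We have $y-1-\log y\le(y-1)^2$ for $y\ge3/4$. Taking $\mathsf Q$ to be the conditional law of $C_z$ given $\Pi_j$, we obtain

$$
\mathrm{KL}(\mathsf Q_0\|\mathsf Q_z)=\mathbb E_0\big[\overline\ell-1-\log\overline\ell\big]\le\mathbb E_0(\overline\ell-1)^2\le18\Lambda\rho^2\,I(C_z;\Pi_j),
$$

where mutual information is computed under the null.

The collections $C_{z_1},\dots,C_{z_n}$ are independent, so

$$
\sum_{l=1}^nI(C_{z_l};\Pi_j)\le I(C_{z_1},\dots,C_{z_n};\Pi_j)\le(M+1)\log2\le2M.
$$

Summing the divergence bound over $z_1,\dots,z_n$ proves the lemma. ∎
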